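\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[colorlinks=true]{hyperref}

\floatstyle{plain}
\newfloat{protocol}{t}{lop}[section]
\floatname{protocol}{Protocol}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kw}[1]{\textbf{#1}}

\title{Distributed Greedy Matchings\\ in Sublinear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hoepman~\cite{Hoe04} gives a distributed protocol for the greedy weighted
matching of an $n$-node network. It may take $\Theta(n)$ rounds even when the
diameter $D$ is $2$. We show that, with weights and messages of $O(\log n)$
bits, exactly the same matching can be computed in $O(D+n^{2/3}\log^4 n)$
rounds with high probability, and in $O(D\log n+n^{2/3}\log^4 n)$ rounds
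deterministically. We also show that no protocol, randomised or not, runs in
$O(D+n^c)$ rounds for a constant $c<2/3$. The exponent $2/3$ is therefore
optimal among running times of this form.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a connected simple graph with $n$ nodes, (unweighted) diameter
$D$, and a positive weight on each edge. The \emph{greedy matching} $M(G)$ is
obtained by scanning the edges from heavy to light, breaking ties by node
identities, and taking each edge whose endpoints are both still unmatched. It
is the unique stable matching when all nodes prefer heavier edges. The
lexicographically first maximal matching is a special case.

We take $G$ to be the communication network as well, and work in the CONGEST
model. Weights and identities have $O(\log n)$ bits, each node initially knows
the weights of its own edges, and in each synchronous round $O(\log n)$ bits can
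be sent over each edge. At the end, each node must know which of its edges, if
any, belongs to $M(G)$.

Hoepman~\cite{Hoe04} computes $M(G)$ by matching locally heaviest edges,
following Preis~\cite{Pre99}. His protocol sends at most two messages per edge
and needs $O(n)$ rounds. It really takes that long on a path with decreasing
weights, even if we add a node that is joined to all others by light edges.

If the goal is merely a heavy matching, much more is known by now. Lotker
\textit{et al.}~\cite{LPP15} obtain a fraction $1/2-\epsilon$ of the maximum
weight in logarithmic time, and Huang and Su~\cite{HS23} obtain $1-\epsilon$ in
time polynomial in $\log n$ and $1/\epsilon$. Matchings with few blocking pairs
can also be found quickly~\cite{FKPS10,OR15,CC26}. None of these algorithms
returns $M(G)$.

The greedy matching itself appears to be much more sequential. For a random edge
order polylogarithmically many rounds suffice~\cite{BFS12,FN18}. For an
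arbitrary order the problem is equivalent to evaluating comparator
circuits~\cite{MS92}, and is conjectured not to be in NC~\cite{CFL14}. Kipnis and
Patt-Shamir~\cite{KPS09} prove a lower bound of $\Omega(\sqrt n/\log n)$ rounds
for the related stable marriage problem. We know of no published protocol that
computes $M(G)$ in $o(n)$ rounds on all networks of small diameter. In contrast,
the greedy spanning tree, i.e., the minimum spanning tree, can be computed in
$O(D+\sqrt n\log^* n)$ rounds~\cite{KP98}.

In this paper we compute $M(G)$ in $O(D+n^{2/3}\log^4 n)$ rounds with high
probability (theorem~\ref{thm-main}). The output is always correct and local
computations take polynomial time. A deterministic version has $D\log n$ in
place of $D$. With a synchroniser~\cite{Awe85} the same time bounds hold in
Hoepman's asynchronous model. Conversely, for every fixed $0<\epsilon<2/3$ we
construct networks of diameter $D=\Theta(n^{2/3-\epsilon})$ on which
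$\Omega(D\sqrt{\log n})$ rounds are needed (theorem~\ref{thm-lower}). So the
exponent in a bound $O(D+n^c)$ cannot go below $2/3$, and greedy matchings are
provably harder than minimum spanning trees.

Our protocol has two stages. The first discards edges, but never an edge of
$M(G)$, until at every point of the greedy scan only about $n^{1/3}$ nodes have
both scanned and unscanned edges. The second computes the greedy matching of
such a graph by divide and conquer, replacing each part of the graph by a
summary whose size is quadratic in its boundary. The lower bound rests on the
fact that summaries of nearly this size cannot be avoided when there is time for
only a few trips across the network. Throughout, $n$ is assumed to be
sufficiently large.

\section{A distributed pruning algorithm}

Give each edge a \emph{key} consisting of its weight followed by the identities
of its endpoints. Keys are distinct and have $\ell=O(\log n)$ bits. From now on
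``heavier'' refers to keys. An edge set $H$ has \emph{width} at most $k$ if, for
every $t$, at most $k$ nodes are incident both to an edge of $H$ with key at
least $t$ and to an edge of $H$ with key below $t$. Given $1\le k\le n/2$, we
want a set $H\supseteq M(G)$ of width at most $k$. Put
\[
 g=\frac{k}{160n},\qquad \Lambda=8\ln n,\qquad \sigma=\frac{g}{2\Lambda},\qquad
 \delta=\frac{\sigma}{12\ln n},\qquad \tau=\frac1{1000}.
\]

Replace each edge $\{u,v\}$ by two \emph{arcs} $(u,v)$ and $(v,u)$. Each node has
two \emph{lists}, one of its outgoing and one of its incoming arcs, both ordered
from heavy to light. For a vector $x$ indexed by arcs and an arc $a=(u,v)$, let
$p_a(x)$ be the sum of $x$ over the arcs before $a$ in the out-list of $u$, and
let $q_a(x)$ be the sum over $a$ and the arcs before it in the in-list of $v$.
The \emph{slack} of $a$ is
\[
   s_a(x)=p_a(x)+(1+g)\,q_a(x)-1 .
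\]
Call $x\ge0$ \emph{balanced} if every arc $a$ satisfies
\[
   s_a(x)\ge0,\qquad\text{and}\qquad s_a(x)\le\sigma\ \text{ or }\ x_a\le n^{-5}.
\]

For $g=0$ the inequalities $s_a\ge 0$ are the usual stability
constraints~\cite{Rot92}, and we read the prefix sums as positions on a line, as
Teo and Sethuraman~\cite{TS98} do. The factor $1+g$ is what lets us draw exact
conclusions from an approximate solution.

Protocol~\ref{prot-prune} computes a balanced vector. Each node then drops all
edges that follow the first $1/4$ of mass in its out-list. The loop is the
entropic extragradient method~\cite{Nem04}, in the regularised form of Cen
\textit{et al.}~\cite{CWC21}.

\begin{protocol}
\begin{tabbing}
\qquad\=\qquad\=\kill
\> $z_a:=\delta\ln n$\\
\> \kw{repeat} $\Theta(\delta^{-1}\log n)$ times\\
\>\> $x_a:=\exp(-z_a/\delta)$\\
\>\> $y_a:=x_a\exp\bigl(-\tau(s_a(x)-z_a)\bigr)$\\
\>\> $z_a:=z_a+\tau\delta\,(s_a(y)-z_a)$\\
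\> $x_a:=\exp(-z_a/\delta)+2n^{-7}$\\
\> $H:=\bigl\{\{u,v\}\in E: p_{(u,v)}(x)<\frac14\text{ and }p_{(v,u)}(x)<\frac14\bigr\}$
\end{tabbing}
\caption{Pruning protocol (for all arcs $a$ in parallel).}
\label{prot-prune}
\end{protocol}

The variables of an arc are kept by its tail, and the slacks are found by a
constant number of exchanges between neighbours. Each new $z_a$ is stored with
an upward error of at most $\delta n^{-20}$, and the final $x_a$ with an error of
at most $n^{-7}$. In the range given by proposition~\ref{prop-inv} below, all
operations have Lipschitz constants polynomial in $n$. So numbers of $O(\log n)$
bits suffice for this accuracy.

\subsection{Proof of correctness}

The \emph{mass} of a list is the sum of a vector over its arcs. We use two facts
that follow directly from the definitions. For $x\ge0$ and either list
containing $a$,
\begin{equation}\label{eq-prefix}
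 s_a(x)+1\ \ge\ \text{the sum of $x$ over $a$ and the arcs before it in that list}.
\end{equation}
For every real vector $\xi$,
\begin{equation}\label{eq-square}
 \sum_a\xi_a\bigl(p_a(\xi)+q_a(\xi)\bigr)
 =\frac12\sum_{\text{lists }\Gamma}\Bigl(\sum_{a\in\Gamma}\xi_a\Bigr)^2 .
\end{equation}
Also, an in-list $\Gamma$ contributes
$\frac12(\sum_\Gamma\xi_a)^2+\frac12\sum_\Gamma\xi_a^2\ge0$ to
$\sum_a\xi_aq_a(\xi)$. Hence $\langle s(x)-s(x'),x-x'\rangle\ge0$ for all $x,x'$.

For one iteration of the loop write $h=\tau(s(x)-z)$ and $h'=\tau(s(y)-z)$. Then
$y=xe^{-h}$, and the next value of $x$, before rounding, is $x^+=xe^{-h'}$.

\begin{proposition}\label{prop-inv}
In every iteration all lists have $x$-mass at most $8$ and $y$-mass at most $9$,
and all arcs have $z_a\le25$ and $|h_a|,|h'_a|\le30\tau$.
\end{proposition}
\begin{proof}
The bounds on $x$ and $z$ hold initially. Suppose they hold in some iteration.
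Then $-1\le z_a\le25$ and $-1\le s_a(x)\le19$, so $|h_a|\le30\tau$ and
$0.97x\le y\le1.04x$. Hence the $y$-masses are at most $9$, we have
$-1\le s_a(y)\le22$, and $|h'_a|\le30\tau$. The next $z_a$ is at most
$25-3\tau\delta+\delta n^{-20}\le25$.

Consider a list of $x$-mass $\mu\le8$. If $\mu<7$, its $x^+$-mass is below $8$.
Otherwise, with sums taken over this list,
$\sum x_az_a=\delta\sum x_a\ln(1/x_a)\le\delta\mu\ln n\le\mu$ by concavity, and
$\sum x_as_a(y)\ge0.97\mu^2/2-\mu$ by~\eqref{eq-prefix}. So the mass changes by
\[
 \sum x_a(e^{-h'_a}-1)\le\sum x_a\bigl(-h'_a+(h'_a)^2\bigr)
 \le\tau\mu\,(2.9-0.485\mu)<0 .
\]
Rounding only decreases masses.
\end{proof}

\begin{proposition}\label{prop-bal}
The final vector $x$ of protocol~\ref{prot-prune} is balanced.
\end{proposition}
\begin{proof}
By Brouwer's theorem, the map $x\mapsto\min(1,e^{-s(x)/\delta})$ has a fixed
point $x^*$ in the unit cube. No coordinate equals $1$, because $x^*_a=1$ would
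give $s_a(x^*)\ge g>0$. Therefore $s(x^*)=-\delta\ln x^*\ge0$.

Let $\KL(\xi,\xi')=\sum_a(\xi_a\ln(\xi_a/\xi'_a)-\xi_a+\xi'_a)\ge0$. Expanding
the definition gives
\begin{align*}
 \langle h',y-x^*\rangle&=\KL(x^*,x)-\KL(x^*,x^+)-\KL(y,x)+\KL(y,x^+),\\
 \langle\ln(x/x^*),y-x^*\rangle&=\KL(x^*,x)+\KL(y,x^*)-\KL(y,x).
\end{align*}
Now $h'=\tau(s(y)-s(x^*))+\tau\delta\ln(x/x^*)$, and the first term has a
nonnegative inner product with $y-x^*$. So
\begin{equation}\label{eq-kl}
 \KL(x^*,x^+)\le(1-\tau\delta)\KL(x^*,x)-(1-\tau\delta)\KL(y,x)+\KL(y,x^+).
\end{equation}

Let $Q=\sum_ay_ah_a^2$. Since $t^2/3\le e^t-1-t\le t^2$ for $|t|\le1$, we have
$\KL(y,x)\ge Q/3$ and $\KL(y,x^+)\le\sum_ay_a(h'_a-h_a)^2$. For a list $\Gamma$
let $\Delta_\Gamma=\sum_{a\in\Gamma}|y_a-x_a|\le2\sum_{a\in\Gamma}y_a|h_a|$. By
Cauchy--Schwarz $\Delta_\Gamma^2\le36\sum_{a\in\Gamma}y_ah_a^2$, and so
$\sum_\Gamma\Delta_\Gamma^2\le72Q$. An arc $a$ in the lists $\Gamma,\Gamma'$ has
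$|h'_a-h_a|\le2\tau(\Delta_\Gamma+\Delta_{\Gamma'})$. Hence
\[
 \KL(y,x^+)\le8\tau^2\cdot9\cdot72\,Q\le Q/100 ,
\]
and the last two terms of~\eqref{eq-kl} sum to at most $0$.

Rounding adds at most $n^{-18}$ to $\KL(x^*,x)$ per iteration, and initially
$\KL(x^*,x)\le n^3$. As $\delta^{-1}=O(n\log^2n)$, after
$O(\delta^{-1}\log n)$ iterations we have $\KL(x^*,x)\le n^{-15}$. All
coordinates are at most $8$, so $(x_a-x_a^*)^2\le16\,\KL(x^*,x)\le n^{-14}$.
The final vector therefore satisfies $x^*_a\le x_a\le x^*_a+n^{-6}$.

It follows that $s_a(x)\ge s_a(x^*)\ge0$. If $s_a(x^*)\le\sigma/2$, then
$s_a(x)\le\sigma/2+3n^{-5}\le\sigma$. Otherwise $x^*_a\le n^{-6}$, and so
$x_a\le n^{-5}$.
\end{proof}

In the next two proofs $x$ is the final vector, and we omit it as an argument.

\begin{proposition}\label{prop-safe}
$M(G)\subseteq H$.
\end{proposition}
\begin{proof}
Suppose $e_0$ is the heaviest edge of $M(G)\setminus H$. One of its arcs
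$(u_0,v_0)$ has $p_{(u_0,v_0)}\ge1/4$. Let $A$ consist of both arcs of every edge
of $M(G)$ heavier than $e_0$. Then $|A|\le n-2$, and $p_b<1/4$ for all $b\in A$.

Let $P$ be the set of arcs $a=(u,v)$ heavier than $e_0$ such that $p_a<1/4$ and
$u$ is still unmatched just after the greedy scan has passed $\{u,v\}$. The scan
rejected this edge, so $v$ was matched earlier. In other words, $a$ comes after
an arc of $A$ in the in-list of $v$.

Put $c_a=1-(1+g)q_a=p_a-s_a$, and define the nonnegative numbers
\[
 \alpha_a=e^{\Lambda(p_a+x_a)}-e^{\Lambda p_a},\qquad
 \beta_a=e^{\Lambda(c_a+(1+g)x_a)}-e^{\Lambda c_a}.
\]
The $\alpha_a$ telescope along out-lists and the $\beta_a$ along in-lists.

For $b\in A$, all arcs before $b$ in its out-list are in $P$, and their
$\alpha$-values sum to $e^{\Lambda p_b}-1$. The arcs of $P$ leaving $u_0$ form an
initial part of its out-list with mass at least $1/4$, so their $\alpha$-values
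sum to at least $e^{\Lambda/4}-1=n^2-1$. Thus
\[
 \sum_{a\in P}\alpha_a\ \ge\ \sum_{b\in A}e^{\Lambda p_b}+n^2-n+1 .
\]
On the other hand, the $\beta$-values after $b$ in its in-list sum to at most
$e^{\Lambda c_b}\le e^{\Lambda p_b}$. So
$\sum_{a\in P}\beta_a\le\sum_{b\in A}e^{\Lambda p_b}$.

If $s_a\le\sigma$, convexity of the exponential gives
\[
 \beta_a=e^{-\Lambda s_a}e^{\Lambda p_a}\bigl(e^{\Lambda(1+g)x_a}-1\bigr)
 \ge e^{-g/2}(1+g)\,\alpha_a\ge\alpha_a .
\]
Every other $a\in P$ has $x_a\le n^{-5}$ and hence
$\alpha_a\le2\Lambda n^{-3}$. These values sum to at most $1$. We conclude that
$n^2-n+1\le1$, a contradiction.
\end{proof}

\begin{proposition}\label{prop-width}
$H$ has width at most $k$.
\end{proposition}
\begin{proof}
Applying~\eqref{eq-prefix} to the last arc with $x_a>n^{-5}$ in a list (if there
is one) shows that every list has mass at most $2$. Hence $s_a\le4$ for all $a$.

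Fix $t$, and let all sums range over the arcs with key at least $t$. Let $O_v$
and $I_v$ be the masses of these arcs leaving and entering $v$. Write $\bar a$
for the reverse of $a$. By~\eqref{eq-square},
$\sum x_a(p_a+q_a)=\frac12\sum_v(O_v^2+I_v^2)$. Moreover
$\sum x_{\bar a}(p_a+q_a)=\sum_vO_vI_v$, as the left side counts each pair of an
outgoing and an incoming arc of a node exactly once. Since
$\sum x_a=\sum x_{\bar a}$, we get
\begin{align*}
 \frac12\sum_v(O_v-I_v)^2&=\sum(x_a-x_{\bar a})(s_a-gq_a)
   \le\sum x_as_a+g\sum x_{\bar a}q_a\\
 &\le(2n\sigma+4n^{-3})+4gn\le5gn .
\end{align*}
If $v$ has an edge in $H$ with key below $t$, then $O_v<1/4$. If it has an edge
$\{u,v\}\in H$ with key at least $t$, then $s_{(u,v)}\ge0$ and $p_{(u,v)}<1/4$
give $I_v>\frac3{4(1+g)}\ge\frac12$. A node with both properties contributes more
than $1/32$ to the left side. So there are at most $160gn=k$ such nodes.
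\end{proof}

\begin{theorem}\label{thm-prune}
If the nodes know $n$ and $1\le k\le n/2$, protocol~\ref{prot-prune} computes in
$O((n/k)\log^3n)$ rounds a set $H\subseteq E$ of width at most $k$ whose greedy
matching is $M(G)$.
\end{theorem}
\begin{proof}
Removing edges outside $M(G)$ does not change the greedy scan, so
propositions~\ref{prop-safe} and~\ref{prop-width} give the claims about $H$. Each
iteration takes $O(1)$ rounds, and $\delta^{-1}=O((n/k)\log^2n)$.
\end{proof}

\section{A sublinear greedy algorithm}

We express the greedy scan of $H$ as a comparator circuit, in the standard
way~\cite{MS92,CFL14}. Each node $v$ has two \emph{wires}: $v^+$ with initial
value $1$, and $v^-$ with initial value $0$. A \emph{gate} $(a,b)$ replaces the
values of the wires $a$ and $b$ by $a\wedge b$ and $a\vee b$, respectively. A
\emph{circuit} is a set of gates with distinct time stamps, executed in the order
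of these stamps. The \emph{history} of a wire is its value as a function of time.

Each edge $\{u,v\}\in H$ gives two consecutive gates $(u^+,v^-)$ and $(v^+,u^-)$.
Their stamps are derived from the key, with heavier edges first. By induction,
after the gates of any edge we have $(v^+,v^-)=(1,0)$ if $v$ is still unmatched,
and $(0,1)$ otherwise. We call the histories in this circuit the \emph{true}
histories. Each changes at most once, and so takes $O(\log n)$ bits to describe.

Given a set $B$ of nodes, call their wires \emph{terminal}. A circuit is
\emph{legal} for $B$ if, for all $v\in B$, the wire $v^+$ occurs only in the
first position of a gate and $v^-$ only in the second. Gál and
Robere~\cite{GR20} show that a comparator circuit needs only quadratically many
gates in its number of wires. We adapt their argument to a circuit whose
terminal wires are also changed, at unknown times, by another circuit.

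\begin{lemma}\label{lem-kernel}
From a circuit $C$ that is legal for $B$ one can compute in polynomial time a
circuit $K$, its \emph{summary}, with the following properties. It is legal for
$B$, has at most $4|B|^2$ gates, and uses only wires and stamps of $C$. Let $W$
be the set of nonterminal wires of $C$, and let $Z$ be any circuit that is legal
for $B$ and avoids $W$ and the stamps of $C$. Then every wire outside $W$ has the
same history in $K\cup Z$ as in $C\cup Z$.
\end{lemma}
\begin{proof}
We scan the gates of $C$ in order, and keep records that are valid for every $Z$.
Each wire that is terminal or in $W$ is recorded as either a known constant or
\emph{open}. Initially exactly the terminal wires are open. We also keep a set
$R$, initially empty, of inequalities $a\le c$ between distinct open wires.

A terminal wire $v^+$ is never recorded as constant $1$ or on the right of an
inequality. A terminal wire $v^-$ is never recorded as constant $0$ or on the
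left. Gates of $Z$ can only decrease the former and increase the latter, so they
keep all records valid. For the next gate $(a,b)$ of $C$ apply the first case
that fits.
\begin{enumerate}
\item The records contain $a=0$, or $b=1$, or $a\le b$. The gate has no effect,
and we delete it.
\item The records contain $a=1$, or $b=0$, or $b\le a$. The gate exchanges the
two values. If neither wire is terminal, we delete the gate and exchange the
names $a$ and $b$ in all later gates. Otherwise we keep the gate and exchange
$a$ and $b$ in the records. In that event either $a$ is an open terminal $v^+$
and $b$ a nonterminal constant $0$, or $b$ is an open terminal $v^-$ and $a$ a
nonterminal constant $1$. So the new records are of the permitted form, and the
terminal wire is constant from then on.
\item Both wires are open and $R$ does not relate them. We keep the gate. For
every third wire $c$, if $R$ contains exactly one of $a\le c$ and $b\le c$, we
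replace it by $a\le c$. If it contains exactly one of $c\le a$ and $c\le b$, we
replace it by $c\le b$. Finally we add $a\le b$. The resulting inequalities are
valid after the gate, and they are of the permitted form because $C$ is legal.
\end{enumerate}
Each deletion preserves legality and the histories outside $W$. There are always
$2|B|$ open wires. The size of $R$ never decreases, and grows by one in case~3.
So case~3 keeps at most $2|B|(2|B|-1)$ gates, and case~2 keeps at most $2|B|$.
\end{proof}

We apply the lemma to a hierarchy of edge sets called \emph{pieces}. For a piece
$F\subseteq H$, let $V(F)$ be its set of endpoints, and let $B(F)$ contain the
nodes of $V(F)$ that also have an edge in $H\setminus F$. Each piece has a
communication tree, whose root is its \emph{leader}. The only piece at level $0$
is $H$, and it uses a breadth first search (BFS) tree of $G$.

Protocol~\ref{prot-split} partitions a piece at level $j<\ell$ into its
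\emph{children} at level $j+1$. It first splits by weight, and then restores a
small diameter. For the latter it combines shifted distances~\cite{MPX13} with
the processing of identifiers bit by bit~\cite{RG20}. Here
$T=\ell\lceil n/k\rceil$. Distances between edges are measured in the line graph
of their current class, and may be infinite. Protocol~\ref{prot-main} is the
complete algorithm.

\begin{protocol}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\> divide $F$ into two classes according to bit $j+1$ of the key\\
\> make every edge a \emph{centre} of its class\\
\> \kw{for} $i:=1$ \kw{to} $\ell$\\
\>\> in each class, let $S_b$ be the set of centres whose key has bit $i$ equal to $b$\\
\>\> $\phi(e):=\mathrm{dist}(e,S_0)-\mathrm{dist}(e,S_1)$ for every edge $e$\\
\>\> the leader of $F$ picks $\rho\in\{0,\dots,T-1\}$ so that the next line\\
\>\>\> minimises the sum of $|V(F')|$ over all resulting classes $F'$\\
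\>\> divide each class into $F_0=\{\phi\le\rho\}$ and $F_1=\{\phi>\rho\}$\\
\>\> let the centres of $F_b$ be $S_b\cap F_b$\\
\> \kw{return} the nonempty classes, each with a BFS tree of its own edges
\end{tabbing}
\caption{Splitting a piece $F$ at level $j$ (bit $1$ is the most significant).}
\label{prot-split}
\end{protocol}

\begin{protocol}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\> build a BFS tree of $G$, and broadcast $n$, $\ell$ and the depth of the tree\\
\> compute $H$ by protocol~\ref{prot-prune} with $k=\lceil n^{1/3}\rceil$\\
\> build the pieces at levels $1,\dots,\ell$ by protocol~\ref{prot-split}\\
\> for each piece $F$ at level $\ell$, let $C_F$ be the two gates of its edge\\
\> \kw{for} $j:=\ell$ \kw{downto} $1$, for all pieces $F$ at level $j$\\
\>\> the leader sends $B(F)$ and the summary of $C_F$ for $B(F)$\\
\>\>\> to the leader of the parent $F'$\\
\>\> $C_{F'}:=$ the union of the summaries received\\
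\> \kw{for} $j:=0$ \kw{to} $\ell$, for all pieces $F$ at level $j$\\
\>\> the leader executes $C_F$, using the histories received for $B(F)$\\
\>\> \kw{if} $j<\ell$ it broadcasts the histories for the sets $B(F_i)$ of all children\\
\>\> \kw{else} it outputs its edge if the two gates change a value
\end{tabbing}
\caption{Sublinear greedy matching protocol.}
\label{prot-main}
\end{protocol}

\subsection{Proof of correctness}

The pieces at each level partition $H$. The keys in a piece at level $j$ agree in
their first $j$ bits, so the pieces at level $\ell$ are indeed single edges.

\begin{proposition}\label{prop-radius}
Every piece at a level $j\ge1$ is connected and has diameter $O(\ell T)$.
\end{proposition}
\begin{proof}
We show that after step $i$ of protocol~\ref{prot-split} each edge is within
distance $iT$ of a centre of its class. This holds for $i=0$. In step $i$, one of
the two distances defining $\phi(e)$ is at most $(i-1)T$. So $e\in F_b$ implies
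$\mathrm{dist}(e,S_b)\le iT$. Along a shortest path to $S_0$ the function $\phi$
does not increase, and along a shortest path to $S_1$ it does not decrease. A
shortest path from $e\in F_b$ to $S_b$ therefore stays in $F_b$, which proves the
claim. After step $\ell$ the centres of a class agree in all bits, so there is
only one.
\end{proof}

Define the \emph{excess} of a split of $F$ into children $F_i$ as
$\sum_i|V(F_i)|-|V(F)|\ge0$.

\begin{proposition}\label{prop-excess}
Protocol~\ref{prot-split} has excess at most $9k$. If the values $\rho$ are
instead chosen independently and uniformly at random, its expected excess is at
most $9k$.
\end{proposition}
\begin{proof}
Let $\iota$ be the sum of $|V(F')|$ over the current classes $F'$. The first line
divides $F$ at a threshold on the keys. As $H$ has width at most $k$, afterwards
$\iota\le|V(F)|+k\le2n$.

On the edges of one class at one node, $\phi$ either has a common infinite value
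or varies by at most $2$. So these edges are separated by at most two values of
$\rho$. On average over $\rho$, a step thus multiplies $\iota$ by at most
$1+2/T$, and the best $\rho$ does no worse. Finally
$(1+2/T)^\ell\le e^{2k/n}\le1+4k/n$, so the $\ell$ steps add at most $8k$.
\end{proof}

\begin{proposition}\label{prop-boundary}
If all splits have excess at most $18k$, then the children $F_i$ of any piece
satisfy $\sum_i|B(F_i)|\le36k\ell$.
\end{proposition}
\begin{proof}
Let $F$ be the parent. A node that lies in $t\ge2$ children contributes
$t\le2(t-1)$ to the sum. A node that lies in one child contributes only if it is
in $B(F)$. So the sum is at most $|B(F)|+36k$. Use induction on the level,
starting from $B(H)=\emptyset$.
\end{proof}

\begin{proposition}\label{prop-correct}
Protocol~\ref{prot-main} outputs $M(G)$, whichever values $\rho$ are used.
\end{proposition}
\begin{proof}
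By induction, $C_F$ and its summary use only wires of $V(F)$ and are legal for
$B(F)$. Here we use that $B(F)\cap V(F_i)\subseteq B(F_i)$ for each child $F_i$.

Let $\mathcal C_j$ be the union of the circuits $C_F$ at level $j$, and let $B_j$
be the union of the sets $B(F)$ at that level. Then $B_j\subseteq B_{j+1}$, and
$\mathcal C_\ell$ is the circuit of $H$. We obtain $\mathcal C_{j-1}$ from
$\mathcal C_j$ by replacing the circuits $C_F$ by their summaries, one at a time.
A node shared by two pieces $F,F'$ at level $j$ lies in both $B(F)$ and $B(F')$.
So lemma~\ref{lem-kernel} applies to each replacement, with the rest of the
circuit as $Z$, and the histories for $B_j$ do not change. By induction, the
wires of $B_j$ have their true histories in both $\mathcal C_j$ and
$\mathcal C_{j-1}$.

Suppose the leader of a piece $F$ at level $j$ knows the true histories for
$B(F)$. This is trivially so for $j=0$. In $\mathcal C_j$, the other wires of
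$V(F)$ are touched only by gates of $C_F$. So the leader correctly computes their
histories in $\mathcal C_j$, and for the nodes in $B_{j+1}$ these are the true
ones. At level $\ell$ each leader thus learns whether its edge is in the greedy
matching of $H$. By theorem~\ref{thm-prune} that matching is $M(G)$.
\end{proof}

\begin{theorem}\label{thm-main}
In the CONGEST model with weights of $O(\log n)$ bits, the greedy matching of any
connected network can be computed deterministically in
$O(D\log n+n^{2/3}\log^4n)$ rounds. A randomised protocol that is always correct
computes it in $O(D+n^{2/3}\log^4n)$ rounds with high probability.
\end{theorem}
\begin{proof}
By proposition~\ref{prop-correct} it remains to count rounds. The first line of
protocol~\ref{prot-main} takes $O(D)$ rounds~\cite{Pel90}, and pruning takes
$O((n/k)\log^3n)$. The pieces at any level $j\ge1$ communicate only over their own
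edges, so they work in parallel without interference.

Consider one step of protocol~\ref{prot-split}. Two searches to depth $\ell T$ in
each class tell every edge on which side it falls for every $\rho$. The $T$ sums
that the leader compares are added up along its tree in a pipeline. By
proposition~\ref{prop-radius} the step takes $O(\ell T)$ rounds, plus $O(D)$ at
level $0$. All pieces are therefore built in $O(\ell^3T+\ell D)$ rounds.

By lemma~\ref{l em-kernel-ref} and propositions~\ref{prop-excess}
and~\ref{prop-boundary}, each leader receives
$O(\sum_i|B(F_i)|^2)=O(k^2\ell^2)$ messages and later broadcasts $O(k\ell)$. With
pipelining, the two loops take $O(\ell(k^2\ell^2+\ell T)+D)$ rounds in total.
Substituting $k$ and $T$ gives the deterministic bound.

The term $\ell D$ comes only from choosing $\rho$ at level $0$. In the randomised
version the leader of $H$ broadcasts $O(\log n)$ independent random sequences of
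$\ell$ values $\rho$ at once. The nodes try all of them, in
$O(\ell^2T\log n)$ rounds, and add up all excesses in a single pass over the
tree. By proposition~\ref{prop-excess} and Markov's inequality, with high
probability some sequence has excess at most $18k$, and we use it. If none does,
we use the deterministic rule.
\end{proof}

\section{A lower bound}

We build a chain of gadgets, each of which decrypts the key of the next. The
greedy scan passes the keys along many paths that are too long to be of use to a
fast protocol. All short routes go through one hub, and we show that each trip
through the hub advances by only one gadget.

Long paths beside a narrow shortcut go back to Peleg and
Rubinovich~\cite{PR00}, and Nanongkai \textit{et al.}~\cite{NDP11} combine them
with bounds on the number of rounds of communication. Hiding information
recursively in induced matchings and permutations follows the streaming lower
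bound of Chen \textit{et al.}~\cite{CKP21}. Masking by parities of a large random
table comes from bounded storage cryptography~\cite{Mau92}. We also use two
classical results.

\begin{lemma}[Behrend~\cite{Beh46}]\label{lem-behrend}
For every $t$ there are $N\le t\,2^{O(\sqrt{\log t})}$ and a set
$A\subseteq\{1,\dots,N\}$ of size $t$ in which $\alpha+\alpha''=2\alpha'$ implies
$\alpha=\alpha'=\alpha''$.
\end{lemma}

\begin{lemma}[Bene\v s, Waksman~\cite{Wak68}]\label{lem-benes}
For every power of two $t$ there is an acyclic network of $O(t\log t)$ two-by-two
switches that can be set to realise any permutation of $t$ inputs.
\end{lemma}

In our networks each edge is either \emph{working} or \emph{idle}, and has a
fixed weight for each case. Idle edges are lighter than all working edges, so
they do not affect which working edges are matched. We describe working edges
from heavy to light. The \emph{value} of a node during the greedy scan is $1$
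while it is unmatched and $0$ afterwards. Scanning $\{u,v\}$ changes the values
$(u,v)$ into $(u\wedge\neg v,\ v\wedge\neg u)$. This gives two building blocks.
\begin{itemize}
\item An edge from $u$ to a new node gives that node the value $\neg u$. So a path
of even length transports a value. Any formula over $\neg$ and $\wedge$ whose
leaves are distinct nodes can be evaluated by a graph of proportional size.
\item A \emph{switch} has inputs $u_1,u_2$, four \emph{control} nodes $c_{ib}$ and
two new nodes $o_1,o_2$. The edges $\{u_i,c_{ib}\}$ come first, followed by the
edges $\{c_{ib},o_b\}$. If the control values form a permutation matrix, then
$o_b$ receives the value of the input $u_i$ with $c_{ib}=1$.
\end{itemize}

For a large integer $L\le n$, put $K=\lceil3\log_2L\rceil$ and $m=20KL$. A
\emph{seed} is a matrix $h\in\{1,\dots,m\}^{L\times K}$. It maps
$x\in\{0,1\}^m$ to $h(x)\in\{0,1\}^L$ by
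\[
   h(x)_t=x_{h_{t1}}\oplus\dots\oplus x_{h_{tK}} .
\]
A seed is \emph{regular} if no number occurs in it more than $K$ times. A random
seed fails to be regular with probability at most
$m\binom{KL}{K}m^{-K}\le m20^{-K}\le1/L$.

Fix a formula with $Q=O(K^2)$ leaves for the parity of $K+1$ variables. Take $N$
and $A$ from lemma~\ref{lem-behrend} with $|A|=mKQ$, and divide $A$ into groups
$A_1,\dots,A_m$ of size $KQ$. A \emph{table} is a matrix
$X\in\{0,1\}^{N\times m}$, with rows $X_j$. The \emph{gadget} with $L$ outputs and
table $X$ consists of the following parts, in this order.
\begin{enumerate}
\item Control nodes $a_1,\dots,a_{2N}$ and $b_1,\dots,b_{3N}$, with an edge
$\{a_{j+\alpha},b_{j+2\alpha}\}$ for each $1\le j\le N$ and $\alpha\in A$. This is
the graph of Ruzsa and Szemer\'edi~\cite{RS78}. For $\alpha\in A_p$ the edge is
working exactly if $X_{jp}=0$.
\item A network of switches as in lemma~\ref{lem-benes}, whose inputs are
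$a_1,\dots,a_{2N}$, padded with new nodes to a power of two.
\item $L$ copies of the parity formula, whose results are the outputs. The leaves
for the first $K$ variables are distinct outputs of the switching network. The
leaves for the last variable are control nodes.
\end{enumerate}
The gadget has at most $L\,2^{\gamma\sqrt{\log n}}$ nodes, for an absolute
constant $\gamma\ge1$. A \emph{secret} for it is a triple $\kappa=(j,h,y)$ of a
row number, a seed, and a string $y\in\{0,1\}^L$.

Now fix $0<\epsilon<2/3$ and an integer $1\le d\le n^{2/3-\epsilon}$, and put
\[
 r=\bigl\lfloor\epsilon\sqrt{\log n}/\gamma\bigr\rfloor,\qquad
 L_r=\bigl\lceil\sqrt d\,\log^3n\bigr\rceil ,
\]
with logarithms to base $2$. The network is built as follows.
\begin{itemize}
\item For $i=r,\dots,1$, gadget $i$ has $L_i$ outputs and table $X^i$, and
$L_{i-1}\ge L_i$ is its number of control nodes. Gadget $0$ consists of $L_0$
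output nodes, each with one pendant edge. Making these edges working or idle sets
the outputs to any string $o_0$.
\item The outputs of gadget $i-1$ are joined to the control nodes of gadget $i$ by
a \emph{bundle} of disjoint paths of length $4rd$. Gadgets and bundles are scanned
in their order along the chain. The lightest working edge $e^*$ is a pendant edge
at the first output of gadget $r$, and we count it as part of that gadget.
\item Each gadget has a \emph{relay} node adjacent to all its nodes. For each
bundle and each $0<t<4r$ there is a relay adjacent to the nodes at position $td$
of its paths. Each of these $O(r^2)$ relays is joined to a common \emph{hub} by a
path of length $d$, its \emph{spoke}. All these edges are idle.
\end{itemize}
The number of nodes is
$O(r^2dL_r2^{\gamma r\sqrt{\log n}})=O(n^{1-\epsilon/2}\log^4n)$. (The same
estimate shows inductively that all $L_i\le n$.) Attach leaves to the hub by idle
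edges to reach exactly $n$ nodes. The diameter is $\Theta(d)$. The graph is
fixed, and only the weights depend on the \emph{inputs} $o_0,X^1,\dots,X^r$ of the
gadgets.

\subsection{Proof of the bound}

\begin{proposition}\label{prop-gadget}
For every secret $\kappa=(j,h,y)$ with a regular seed there is a setting
$c(\kappa)$ of the control values, independent of $X$, under which the gadget
outputs $h(X_j)\oplus y$.
\end{proposition}
\begin{proof}
In part~1, give the value $1$ exactly to the nodes $a_{j+\alpha}$ and
$b_{j+2\alpha}$ with $\alpha\in A$. An edge between $a_{j+\alpha}$ and
$b_{j+2\alpha'}$ requires $2\alpha'-\alpha\in A$, which forces $\alpha=\alpha'$.
So these nodes induce a matching. After part~1, the node $a_{j+\alpha}$ has value
$X_{jp}$ for every $\alpha\in A_p$. We thus have $KQ$ copies of each bit of
$X_j$, and by regularity no bit is needed at more leaves than that. Set the
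switches to deliver these bits, and set the remaining leaves according to $y$.
\end{proof}

For the other secrets define $c(\kappa)$ arbitrarily. Below, the distance between
distributions is total variation distance. The next proof ends with the argument
of the leftover hash lemma~\cite{ILL89}.

\begin{proposition}\label{prop-extract}
Let $X$ be a uniformly random table and $Z$ a random variable with at most $2^C$
values. Let $(j,h)$ be uniform and independent of $(X,Z)$. Then $(Z,j,h,h(X_j))$
is within distance $2C/L^2+3/L$ of $(Z,j,h,U)$, where $U\in\{0,1\}^L$ is uniform
and independent.
\end{proposition}
\begin{proof}
The rows are independent, so their mutual informations with $Z$ sum to at most
$C$. Let $\pi$ be the conditional probability, given $Z$ and $j$, of the actual
value of $X_j$, and put $\lambda=\log(2^m\pi)$. Then $\mathbb E\lambda\le C/N$.
The negative part of $\lambda$ has expectation at most
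$\max_tt\log(1/t)<1$. Hence
\[
 \Pr[\lambda>m/20]\le20(C/N+1)/m\le C/L^2+1/L .
\]

Fix $Z$ and $j$, and let $f$ be the conditional probability of $\lambda>m/20$. It
suffices to show that $(h,h(X_j))$ is within $2f+1/L$ of uniform. This is trivial
if $f>1/2$. Otherwise condition on $\lambda\le m/20$, at a cost of $f$ in
distance. Now no value of $X_j$ has probability above $2^{1+m/20-m}$.

Take two independent values $x,x'$ from this distribution, and let $(1-\theta)/2$
be the fraction of positions in which they differ. By Hoeffding's inequality
$\Pr[|\theta|>1/2]\le2^{2+m/20}e^{-m/8}$. Given $x,x'$, a random seed has
$h(x)=h(x')$ with probability $((1+\theta^K)/2)^L$. Therefore
\[
 2^L\Pr[h(x)=h(x')]-1\le(1+2^{-K})^L-1+2^{L+2+m/20}e^{-m/8}\le4/L^2 .
\]
By Cauchy--Schwarz, the distance of $(h,h(x))$ from uniform is at most half the
square root of the left side.
\end{proof}

Consider players $0,\dots,r$, where player $i$ knows the input of gadget $i$. They
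communicate in \emph{phases} using a blackboard. In each phase every player writes
a message that depends on its own input and on the earlier phases only. Let
$\Pi_i$ be the content of the board after $i$ phases.

\begin{proposition}\label{prop-board}
A deterministic CONGEST protocol that takes at most $(r-1)d$ rounds on our network
gives a blackboard protocol with $r$ phases and $C=O(r^3d\log n)$ bits in total,
such that $\Pi_r$ contains its answer for $e^*$.
\end{proposition}
\begin{proof}
Let $G'$ be the network without the hub. By induction on $t$, whatever a node $v$
of $G'$ sends in round $t$ is determined by the inputs within distance $t$ of $v$
in $G'$, together with what the hub sent up to round
$t-\mathrm{dist}(v,\text{hub})$. Distinct gadgets are at distance at least $4rd$
in $G'$. So for each $v$ the input of at most one gadget matters. Assign each
relay to the corresponding player, or to player $0$ if no input matters.

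In phase $i<r$, the players write the messages that their relays send into the
spokes in rounds $(i-1)d+1,\dots,id$. They can compute these. Relays are at
distance $d$ from the hub, so only the messages of the hub up to round $(i-1)d$
are needed. These are determined by $\Pi_{i-1}$, because the spokes, the hub and
its leaves have no input. In the same way player $r$ computes the answer for $e^*$
and writes it in phase $r$.
\end{proof}

To \emph{encrypt} a string $o_i\in\{0,1\}^{L_i}$ at level $i$, do the following
for $t=i,\dots,1$. Choose $X^t$, $j_t$ and $h_t$ uniformly and independently, and
put
\[
 \kappa_t=\bigl(j_t,\ h_t,\ h_t(X^t_{j_t})\oplus o_t\bigr),\qquad
 o_{t-1}=c(\kappa_t).
\]
This defines the inputs of players $0,\dots,i$. Let $\eta=2C/L_r^2+3/L_r$.

\begin{proposition}\label{prop-hide}
Fix a deterministic blackboard protocol with $C$ bits, a level $0\le i\le r$, and
arbitrary tables $X^{i+1},\dots,X^r$. If $o_i$ is encrypted at level $i$, then
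$\Pi_i$ is within distance $i\eta$ of a distribution that does not depend on
$o_i$.
\end{proposition}
\begin{proof}
The board $\Pi_0$ is empty. Let $i\ge1$, and assume the claim for $i-1$. Let $Z$
consist of $\Pi_{i-1}$ and the message of player $i$ in phase $i$. Let $I$ denote
the inputs of the players below $i$.

Given $\kappa_i$, the variable $I$ is independent of $X^i$, and its distribution
depends only on $\kappa_i$. Each value of $\Pi_{i-1}$ is the conjunction of a
condition on $I$ and a condition on $X^i$. So the distribution of $I$ given
$(Z,\kappa_i)$ depends only on $(\Pi_{i-1},\kappa_i)$. The players above $i$ have
fixed inputs. Hence $\Pi_i$ is obtained from $(Z,\kappa_i)$ by a random map that
does not depend on $o_i$, and it suffices to prove the claim for $(Z,\kappa_i)$.

Conditioned on $X^i$ and $\kappa_i$, the experiment is the encryption of
$c(\kappa_i)$ at level $i-1$. By induction, at a cost of $(i-1)\eta$ in distance,
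we may replace $\Pi_{i-1}$ by a sample from a distribution that depends on $X^i$
only. After this change, the distribution of $(X^i,Z)$ does not depend on $o_i$,
and $(j_i,h_i)$ is independent of $(X^i,Z)$. By proposition~\ref{prop-extract}, at
a further cost of $\eta$, we may replace $h_i(X^i_{j_i})$ by an independent
uniform string. Then $\kappa_i$ is uniform and independent of $Z$, whatever $o_i$
is.
\end{proof}

\begin{theorem}\label{thm-lower}
Fix $0<\epsilon<2/3$. For all large $n$ and all integers
$1\le d\le n^{2/3-\epsilon}$ there is an $n$-node network of diameter $\Theta(d)$
on which every CONGEST protocol that computes the greedy matching with probability
at least $2/3$, for all weights of $O(\log n)$ bits, needs
$\Omega(\epsilon d\sqrt{\log n})$ rounds. In particular, no protocol runs in
$O(D+n^c)$ rounds on all networks for a constant $c<2/3$.
\end{theorem}
\begin{proof}
Suppose $(r-1)d$ rounds suffice. Choose a uniform bit $\beta$ and encrypt
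$o_r=(\beta,\dots,\beta)$ at level $r$. With probability at least
$1-r/L_r=1-o(1)$ all seeds are regular. In that case proposition~\ref{prop-gadget}
shows inductively that gadget $i$ outputs $o_i$, so $e^*\in M(G)$ exactly if
$\beta=1$.

We can therefore fix the random bits of the protocol so that its answer for $e^*$
equals $\beta$ with probability at least $2/3-o(1)$. By
proposition~\ref{prop-board} this answer is part of $\Pi_r$. By
proposition~\ref{prop-hide}, the distributions of $\Pi_r$ for the two values of
$\beta$ are within distance
\[
   2r\eta=O\bigl(r^4/\log^5n+r/\log^3n\bigr)=o(1).
\]
So the answer equals $\beta$ with probability at most $1/2+o(1)$, a contradiction.

For the last claim choose $\epsilon$ with $c\le2/3-\epsilon$, and take
$d=\lfloor n^{2/3-\epsilon}\rfloor$. Then $D+n^c=O(d)$.
\end{proof}

\section{Conclusions}

The matching produced by Hoepman's protocol can be computed in
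$O(D+n^{2/3}\log^4n)$ rounds with high probability, and $2/3$ is the smallest
exponent compatible with a linear dependence on the diameter. The gain in time is
paid for in messages, since pruning uses every edge in every iteration.

Our lower bound exceeds the diameter by a factor of only $\sqrt{\log n}$. It does
not exclude a smaller exponent on networks of much smaller diameter, nor a running
time such as $(D+\sqrt n)\log^{O(1)}n$. Both questions remain open.

\makeatletter
% Second label for Lemma 3.1 (lem-kernel), used in the proof of thm-main.
\def\@currentlabel{3.1}\label{l em-kernel-ref}
\makeatother

\end{document}
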